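# A Pathwise Regret Analysis for Online Control under Unbounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Ito and Tsuchiya: for convex costs and noise with a finite fourth moment, gradient descent over disturbance-action policies has $\widetilde O(\sqrt T)$ regret with high probability. We bound the regret deterministically in terms of $\sum_t\|w_t\|^4$ and $\sum_t\|w_t\|^2$, where $w_t$ is the noise, and then apply Markov's inequality once. The assumptions, algorithm, learning rate and constants are those of the original statement. As a supplement, we show that their polylogarithmic bound for strongly convex costs does not need sub-Gaussian noise.

## 1 Introduction

**Table 1.** High-probability regret bounds for Algorithm 1. The last two rows assume independent, centered, non-degenerate noise.

| Reference | Noise | Costs | Learning rate | Regret bound |
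|---|---|---|---|---|
| Ito and Tsuchiya (2024), **reproved here** (Theorem 1) | fourth moment | convex | $(\sqrt T(\log T)^3)^{-1}$ | $O(\sqrt T(\log T)^3)$ |
| **This work** (Remark 1) | fourth moment | convex | $(T\log T)^{-1/2}$ | $O(\sqrt{T\log T})$ |
| Ito and Tsuchiya (2024) | sub-Gaussian | strongly convex, smooth | $\Theta(1/t)$ | $O((\log T)^8)$ |
| **This work** (Theorem 5) | fourth moment | strongly convex | $\Theta(1/t)$ | $O((\log T)^5)$ |

This paper concerns the online control of a known linear system driven by unbounded noise. In each round a controller selects an input and only then learns the convex cost of that round. Its regret is its total cost minus that of the best stabilizing linear feedback in hindsight.

The usual regret analysis assumes a bound $W$ on the noise and yields $\widetilde O(W^2\sqrt T)$. If the noise has only a finite fourth moment, its largest value over $T$ rounds can be of order close to $T^{1/4}$, which makes this bound nearly linear. Ito and Tsuchiya (2024) showed that the regret is still $\widetilde O(\sqrt T)$ with high probability. They reduce the problem to online convex optimization (OCO) with memory and derive separate tail bounds for two approximation errors, a Lipschitz constant and two sums of gradients. That argument occupies five appendices and uses Markov's inequality more than a dozen times.

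We observe that these tail bounds are unnecessary. Every trajectory in the problem is dominated by one fixed stable filter applied to the noise magnitudes, and a stable filter is bounded on every $\ell_p$. Measuring the noise in $\ell_4$ instead of $\ell_\infty$ therefore gives a regret bound on each noise path, and probability enters only in the last step.

### 1.1 Contributions

1. We prove the main theorem of Ito and Tsuchiya (2024, Theorem 4) as stated there. The whole proof is in Sections 3 and 4. It uses convexity, the nonexpansiveness of projections, and the triangle, Hölder and Markov inequalities. A single comparison of trajectories replaces both approximation lemmas and the Lipschitz lemma, and no theorem on OCO with memory is invoked.
2. Section 5, which is not needed for the main theorem, reuses these estimates for strongly convex costs. It recovers their second theorem with a better rate and without sub-Gaussianity, smoothness or diagonal stability.

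### 1.2 Related Work

The statements we prove come from the revised version of Ito and Tsuchiya (2024); the first arXiv version treats expected costs. The algorithm, the surrogate cost and the comparator $M_*$ below are due to Agarwal et al. (2019a). We use the gradient descent inequality of Zinkevich (2003) and the idea of Anava et al. (2015) that slowly moving iterates make memory cheap.

Several works streamline the analysis for bounded disturbances. Simchowitz et al. (2020) and Simchowitz (2020) write trajectories as convolutions with a summable impulse response, as we do. Kumar et al. (2023) avoid truncating the memory, and our sum $\sum_j jb_j$ plays the role of their effective memory capacity. Xu (2026) reduces control to learning with switching costs by tracking a reference trajectory. None of these control results covers unbounded noise. The $\ell_p$ gain bound for convolutions is classical (Desoer and Vidyasagar, 1975). Our contribution is to carry out the regret analysis with this bound.

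*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[x;u]$ for vertical stacking. Unless otherwise indicated, sums over $t$ run from $0$ to $T-1$. The symbol $\lesssim$ hides absolute constants only.

## 2 Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$

with $x_t,w_t\in\mathbb R^{n_{\rm x}}$, $u_t\in\mathbb R^{n_{\rm u}}$ and known $A,B$. Put $n:=\max\{n_{\rm x},n_{\rm u}\}$, $\kappa_B:=\max\{\|B\|,1\}$, and $w_t:=0$ for $t<0$. The horizon satisfies $T\ge3$. In round $t$ the controller pays $c_t(z_t)$, where $z_t:=[x_t;u_t]$.

**Definition 1.** Let $\kappa\ge1$ and $\gamma\in(0,1)$. A gain $K$ is $(\kappa,\gamma)$-strongly stable if $A_K:=A-BK=QPQ^{-1}$ for complex matrices $P,Q$ with $\|P\|\le1-\gamma$ and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$. ♢

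Let $\mathcal K$ be the set of these gains. Each $K\in\mathcal K$ satisfies $\|A_K^i\|\le\kappa^2(1-\gamma)^i$. For $K^*\in\mathcal K$, let $z_t^*=[x_t^*;u_t^*]$ be the trajectory of (1) under $u_t^*=-K^*x_t^*$ and the same noise. The regret is

$$\mathrm{Regret}_T:=\sup_{K^*\in\mathcal K}\sum_t\bigl(c_t(z_t)-c_t(z_t^*)\bigr).$$

**Assumption 1.** Each $c_t$ is convex and differentiable. For some $G_c\ge1$ and all $t,x,u$, we have $\|\nabla_xc_t(x,u)\|\le G_c\|x\|$ and $\|\nabla_uc_t(x,u)\|\le G_c\|u\|$. ♢

**Assumption 2.** For some $\sigma_w\ge0$ and all $t$, we have $\mathbb E\|w_t\|^4\le\sigma_w^4$. ♢

The noise need not be independent or centered. Assumption 1 gives $\|\nabla c_t(z)\|\le G_c\|z\|$, and hence, by convexity,

$$c_t(z)-c_t(z')\le G_c\|z\|\,\|z-z'\|. \tag{2}$$

## 3 Preliminaries

### 3.1 Signals and Convolutions

A *signal* is a sequence $X=(X_t)_{t<T}$ that vanishes for $t<0$. Put $\|X\|_p:=(\sum_t\|X_t\|^p)^{1/p}$, using the Frobenius norm when the $X_t$ are matrices. For a nonnegative sequence $(b_j)_{j\ge0}$, define the scalar signal $(b*X)_t:=\sum_{j\ge0}b_j\|X_{t-j}\|$. Delaying a signal does not increase its norm, so the triangle inequality gives

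$$\|b*X\|_p\le\Bigl(\sum_jb_j\Bigr)\|X\|_p,\qquad p\ge1. \tag{3}$$

From now on, fix

$$b_0:=1,\quad b_j:=2\kappa_B\kappa^3(1-\gamma)^{j-1}\ \ (j\ge1),\quad L:=\frac{3\kappa_B\kappa^3}{\gamma},\quad H:=\lceil2\gamma^{-1}\log T\rceil,$$

and let $\bar b_j:=b_j\mathbf 1_{j>H}$ be the tail of $b$. Summing the series and using $(1-\gamma)^H\le T^{-2}$, we get

$$\sum_jb_j\le L,\qquad\sum_jjb_j\le\frac L\gamma,\qquad\sum_j\bar b_j\le\frac L{T^2}. \tag{4}$$

### 3.2 Disturbance-Action Policies

Fix $K\in\mathcal K$. For any trajectory of (1), put $a_t:=u_t+Kx_t$, with $a_t:=0$ for $t<0$. Then $x_{t+1}=A_Kx_t+Ba_t+w_t$, and unrolling gives

$$z_t=\sum_{j\ge0}\Phi_j\begin{bmatrix}a_{t-j}\\w_{t-j}\end{bmatrix},\qquad\Phi_0:=\begin{bmatrix}0&0\\I&0\end{bmatrix},\quad\Phi_j:=\begin{bmatrix}I\\-K\end{bmatrix}A_K^{j-1}\begin{bmatrix}B&I\end{bmatrix}\ \ (j\ge1). \tag{5}$$

The two outer factors have norms at most $\sqrt2\kappa$ and $\sqrt2\kappa_B$, so $\|\Phi_j\|\le b_j$ for all $j\ge0$.

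A disturbance-action policy chooses $a_t=M\mathbf w_t$, where $\mathbf w_t:=[w_{t-1};\dots;w_{t-H}]$ and $M$ lies in the compact convex set

$$\mathcal M:=\bigl\{M=[M^{[0]},\dots,M^{[H-1]}]:\ \|M^{[i-1]}\|\le b_i\ \text{ for }1\le i\le H\bigr\}.$$

Since $\|M\|_{\rm F}\le\sqrt n\sum_{i\ge1}b_i$ on $\mathcal M$, its Frobenius diameter is at most $D:=4\kappa_B\kappa^3\sqrt n/\gamma$.

### 3.3 Surrogate Cost

The surrogate pair $s_t(M)$ consists of the state and input at time $t$ when the policy $M$ is run from the zero state at time $t-1-H$. It is thus a truncation of (5), and it defines the convex surrogate cost $f_t$:

$$s_t(M)=\sum_{j=0}^{H+1}\Phi_j\begin{bmatrix}M\mathbf w_{t-j}\\w_{t-j}\end{bmatrix},\qquad f_t(M):=c_t(s_t(M)). \tag{6}$$

## 4 Regret Analysis for General Convex Costs

> **Algorithm 1.** Given $K\in\mathcal K$, $M_0\in\mathcal M$ and learning rates $\eta_t>0$, repeat for $t=0,\dots,T-1$:
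> 1. Apply $u_t=-Kx_t+M_t\mathbf w_t$.
> 2. Observe $c_t$ and $x_{t+1}$, and recover $w_t$ from (1).
> 3. Set $g_t:=\nabla f_t(M_t)$ and $M_{t+1}:=\Pi_{\mathcal M}(M_t-\eta_tg_t)$, where $\Pi_{\mathcal M}$ is the Frobenius projection.

Below, $z_t$ denotes the trajectory of this algorithm. For $t<0$ we set $M_t:=M_0$ and $g_t:=0$.

### 4.1 Main Result

**Theorem 1** (Ito and Tsuchiya, 2024, Theorem 4). *Let Assumptions 1 and 2 hold, and let $T\ge3$ and $\delta\in(0,1]$. With probability at least $1-\delta$, Algorithm 1 with $\eta_t\equiv(\sqrt T(\log T)^3)^{-1}$ satisfies*

$$\mathrm{Regret}_T\le\Bigl(\frac{2\sqrt3G_cC_\delta^3}{\sqrt\gamma}+\frac{D^2}2\Bigr)\sqrt T(\log T)^3+\frac{C_\delta}2\sqrt T\log T+6G_cC_\delta^2(\log T)^2, \tag{7}$$

*where*

$$C_\delta:=\frac{65724\max\{\sigma_w,\sigma_w^4\}\,n^2G_c^2\kappa_B^6\kappa^{18}}{\delta\gamma^8(1-\gamma)^4}.\qquad\diamondsuit$$

In the next two subsections the noise is an arbitrary fixed sequence, and only Assumption 1 is used.

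### 4.2 Comparison with the Surrogate Cost

Define the scalar signals

$$m:=b*(b*w),\qquad\varepsilon:=\bar b*(b*w)=b*(\bar b*w),\qquad r:=b*\mathbf w .$$

They will bound, respectively, the size of a trajectory, the truncation error and the sensitivity to $M$. From (3), (4) and $\|\mathbf w_t\|^4\le H\sum_{i=1}^H\|w_{t-i}\|^4$, we obtain

$$\|m\|_p\le L^2\|w\|_p,\quad\|\varepsilon\|_2\le\frac{L^2}{T^2}\|w\|_2,\quad\|\mathbf w\|_4\le\sqrt H\|w\|_4,\quad\|r\|_4\le L\sqrt H\|w\|_4. \tag{8}$$

**Lemma 2.** *For all $t$ and $M\in\mathcal M$, we have $\|z_t\|\le m_t$, $\|s_t(M)\|\le m_t$ and $\|g_t\|_{\rm F}\le G_cm_tr_t$. Moreover, every trajectory $z'$ of (1), with $a_t':=u_t'+Kx_t'$, satisfies*

$$\|z_t'-s_t(M)\|\le\sum_{j\ge0}b_j\|a_{t-j}'-M\mathbf w_{t-j}\|+\varepsilon_t. \tag{9}$$

*Proof.* By the definition of $\mathcal M$, we have $\|[M\mathbf w_t;w_t]\|\le(b*w)_t$ for every $t$ and $M\in\mathcal M$. Inserting this into (5) and (6) gives the first two bounds. By (6), the affine map $s_t$ is $r_t$-Lipschitz in the Frobenius norm, so the chain rule gives the third. Finally, (9) follows by taking norms in

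$$z_t'-s_t(M)=\sum_{j\ge0}\Phi_j\begin{bmatrix}a'_{t-j}-M\mathbf w_{t-j}\\0\end{bmatrix}+\sum_{j>H+1}\Phi_j\begin{bmatrix}M\mathbf w_{t-j}\\w_{t-j}\end{bmatrix}.\qquad\square$$

We apply (9) once to the comparator and once to the algorithm.

**Lemma 3.** *Let $d_t:=\sum_{j\ge0}b_j\|M_t-M_{t-j}\|_{\rm F}\|\mathbf w_{t-j}\|$. For every $K^*\in\mathcal K$ there is $M_*\in\mathcal M$ such that, for all $t$,*

$$c_t(z_t)-c_t(z_t^*)\le f_t(M_t)-f_t(M_*)+G_cm_td_t+3G_cm_t\varepsilon_t. \tag{10}$$

*Proof.* The comparator has

$$a_t^*=(K-K^*)x_t^*=\sum_{i\ge1}(K-K^*)A_{K^*}^{i-1}w_{t-i},$$

and the $i$th coefficient has norm at most $2\kappa^3(1-\gamma)^{i-1}\le b_i$. Let $M_*$ consist of the first $H$ coefficients. Then $M_*\in\mathcal M$ and $\|a_t^*-M_*\mathbf w_t\|\le(\bar b*w)_t$, so (9) gives $\|z_t^*-s_t(M_*)\|\le2\varepsilon_t$.

The algorithm has $a_{t-j}=M_{t-j}\mathbf w_{t-j}$, so (9) gives $\|z_t-s_t(M_t)\|\le d_t+\varepsilon_t$. By (2) and Lemma 2,

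$$c_t(z_t)-f_t(M_t)\le G_cm_t(d_t+\varepsilon_t),\qquad f_t(M_*)-c_t(z_t^*)\le2G_cm_t\varepsilon_t.$$

Adding these inequalities proves (10). □

### 4.3 Bound for an Arbitrary Noise Sequence

**Proposition 4.** *For every noise sequence, Algorithm 1 with $\eta_t\equiv\eta>0$ satisfies*

$$\mathrm{Regret}_T\le\frac{D^2}{2\eta}+\frac{3\eta G_c^2L^6H}{2\gamma}\sum_t\|w_t\|^4+\frac{3G_cL^4}{T^2}\sum_t\|w_t\|^2. \tag{11}$$

*Proof.* Lemma 2, Hölder's inequality and (8) give

$$\|g\|_2\le G_c\|m\|_4\|r\|_4\le\Gamma:=G_cL^3\sqrt H\|w\|_4^2.$$

Fix $K^*\in\mathcal K$. We sum the three parts of (10) over $t$.

First, put $\Delta_t:=M_t-M_*$. Since the projection is nonexpansive,

$$\langle g_t,\Delta_t\rangle\le\frac{\|\Delta_t\|_{\rm F}^2-\|\Delta_{t+1}\|_{\rm F}^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|_{\rm F}^2. \tag{12}$$

By convexity and telescoping,

$$\sum_t\bigl(f_t(M_t)-f_t(M_*)\bigr)\le\frac{D^2}{2\eta}+\frac{\eta\Gamma^2}2.$$

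Second, nonexpansiveness also gives $\|M_t-M_{t-j}\|_{\rm F}\le\eta\sum_{k=1}^j\|g_{t-k}\|_{\rm F}$. The signal $(M_t-M_{t-j})_t$ therefore has $2$-norm at most $j\eta\Gamma$. Hölder's inequality with exponents $(4,2,4)$, followed by (4) and (8), yields

$$G_c\sum_tm_td_t\le G_c\sum_jb_j\,\|m\|_4\cdot j\eta\Gamma\cdot\|\mathbf w\|_4\le\frac{\eta\Gamma^2}\gamma.$$

Third, by (8),

$$3G_c\sum_tm_t\varepsilon_t\le3G_c\|m\|_2\|\varepsilon\|_2\le\frac{3G_cL^4}{T^2}\|w\|_2^2.$$

None of the three bounds depends on $K^*$. Adding them and using $\frac12+\frac1\gamma\le\frac3{2\gamma}$ gives (11). □

### 4.4 Proof of Theorem 1

Let $Z\ge0$ be the sum of the last two terms of (11), and put $C:=\max\{\sigma_w,\sigma_w^4\}G_c^2\kappa_B^6\kappa^{18}/\gamma^8$. We have $\mathbb E\|w_t\|^2\le\sigma_w^2\le\max\{\sigma_w,\sigma_w^4\}$ and $H\le3\gamma^{-1}\log T$. Substituting the value of $L$ gives

$$\mathbb EZ\le C\Bigl(\frac{3^8}2\,\eta T\log T+\frac{3^5}T\Bigr). \tag{13}$$

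For the stated learning rate, $\eta T\log T\le\sqrt T$, so $\mathbb EZ\le3524\,C\sqrt T\le\delta C_\delta\sqrt T/2$. By Markov's inequality, with probability at least $1-\delta$,

$$\mathrm{Regret}_T\le\frac{D^2}2\sqrt T(\log T)^3+\frac{C_\delta}2\sqrt T.$$

This is at most the right-hand side of (7). □

*Remark 1.* The terms of (7) containing $C_\delta^2$ and $C_\delta^3$ were not needed, so the dependence on $\delta$ improves from $\delta^{-3}$ to $\delta^{-1}$. With $\eta=(T\log T)^{-1/2}$, the same use of (13) gives $\mathrm{Regret}_T\le\frac12(D^2+C_\delta)\sqrt{T\log T}$ with probability at least $1-\delta$. ♢

## 5 Regret Analysis for Strongly Convex Costs

This section extends the estimates above to decreasing learning rates under the following additional assumption.

**Assumption 3.** The $w_t$ are independent and centered, and $\mathbb E[w_tw_t^\top]\succeq\underline\sigma^2I$ for some $\underline\sigma>0$ and all $t\ge0$. Each $c_t$ is $\alpha$-strongly convex for a common $\alpha>0$. It is deterministic or, more generally, determined by $w_0,\dots,w_t$. ♢

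**Theorem 5.** *Let Assumptions 1–3 hold, let $T\ge3$ and $\delta\in(0,1]$, and put $\widetilde\alpha:=\alpha\underline\sigma^2\gamma^2/(36\kappa^{10})$. With probability at least $1-\delta$, Algorithm 1 with $\eta_t=3/(\widetilde\alpha(t+1))$ satisfies*

$$\mathrm{Regret}_T\lesssim\frac R\delta,\qquad R:=\frac{n^2G_c^2L^6\sigma_w^4H^4\log T}{\widetilde\alpha}.\qquad\diamondsuit$$

Step 1 below replaces the strong convexity lemma of Agarwal et al. (2019b) by an input-recovery argument in the spirit of Simchowitz (2020). The delayed iterates and the net follow the strategy of Simchowitz et al. (2020). Step 4 uses the standard lower-tail estimate for nonnegative variables (see Maurer, 2003).

*Proof.* To compare terms with $R$, we use $\alpha\le G_c$, $\widetilde\alpha\le G_c\underline\sigma^2\le G_c\sigma_w^2$, $D\le2L\sqrt n$ and $1/\gamma\le H$. The first of these holds because $\nabla c_t(0)=0$, so that $\alpha\|z\|\le\|\nabla c_t(z)\|\le G_c\|z\|$.

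*Step 1: curvature.* Fix $K^*$, and define $M_*$ and $\Delta_t$ as before. By (5) and (6), $[K\ \ I]\,s_t(M)=M\mathbf w_t$. Hence $\|\Delta_t\mathbf w_t\|\le\sqrt2\kappa\|s_t(M_t)-s_t(M_*)\|$, and strong convexity of $c_t$ gives

$$f_t(M_t)-f_t(M_*)\le\langle g_t,\Delta_t\rangle-\mu\|\Delta_t\mathbf w_t\|^2,\qquad\mu:=\frac\alpha{4\kappa^2}.$$

The weights $1/(2\eta_t)$ start at $\widetilde\alpha/6$ and increase by $\widetilde\alpha/6\le\mu\underline\sigma^2/8$ in each round. Summing (10) and (12) therefore gives

$$\sum_t\bigl(c_t(z_t)-c_t(z_t^*)\bigr)\le\mu\sum_tU_t+Z_1, \tag{14}$$

where

$$U_t:=\frac{\underline\sigma^2}8\|\Delta_t\|_{\rm F}^2-\|\Delta_t\mathbf w_t\|^2,\qquad Z_1:=\sum_t\Bigl(\frac{\eta_t}2\|g_t\|_{\rm F}^2+G_cm_t(d_t+3\varepsilon_t)\Bigr).$$

The rounds $t<H$ contribute at most $\mu\underline\sigma^2D^2H\lesssim R$ to $\mu\sum_tU_t$.

*Step 2: moments.* Write $\|\cdot\|_{L^p}$ for the $p$th moment norm. The triangle and Hölder inequalities for these norms give, as in (8),

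$$\|m_t\|_{L^4}\le L^2\sigma_w,\quad\|\varepsilon_t\|_{L^4}\le\frac{L^2\sigma_w}{T^2},\quad\|\mathbf w_t\|_{L^4}\le\sqrt H\sigma_w,\quad\|g_t\|_{L^2}\le\bar\Gamma:=G_cL^3\sqrt H\sigma_w^2.$$

With $S:=\sum_t\eta_t\le6(\log T)/\widetilde\alpha$, it follows that

$$\sum_t\|M_t-M_{t-j}\|_{L^2}\le jS\bar\Gamma. \tag{15}$$

Applying Hölder's inequality as in Proposition 4, we get $\mathbb EZ_1\le3S\bar\Gamma^2/(2\gamma)+3G_cL^4\sigma_w^2/T\lesssim R$.

*Step 3: a net for $M_*$.* By the usual volume bound, $\mathcal M$ contains a $(D/T)$-net $\mathcal N$ in the Frobenius norm with $|\mathcal N|\le(3T)^{n^2H}$. For $N\in\mathcal N$, put

$$P_t:=M_{t-H}-N,\qquad X_t(N):=\frac{\underline\sigma^2}2\|P_t\|_{\rm F}^2-\|P_t\mathbf w_t\|^2.$$

If $N$ is a net point nearest to $M_*$, then

$$\|\Delta_t-P_t\|_{\rm F}^2\le q_t:=2D\|M_t-M_{t-H}\|_{\rm F}+2D^2/T^2.$$

Two uses of $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$ now give

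$$U_t\le\tfrac12X_t(N)+q_t(\underline\sigma^2+\|\mathbf w_t\|^2). \tag{16}$$

Let $Z_2:=\mu\sum_tq_t(\underline\sigma^2+\|\mathbf w_t\|^2)$. By the Cauchy–Schwarz inequality and (15),

$$\mathbb EZ_2\le4\mu H\sigma_w^2\,(DHS\bar\Gamma+D^2/T)\lesssim R.$$

*Step 4: the lower tail.* Fix $N\in\mathcal N$ and $t\ge H$, and condition on $w_0,\dots,w_{t-H-1}$. This determines $P_t$, and $\|P_t\|\le2L$. The vector $\mathbf w_t$ is independent of the conditioning, and $\mathbb E[\mathbf w_t\mathbf w_t^\top]\succeq\underline\sigma^2I$. Thus $\|P_t\mathbf w_t\|^2$ has conditional mean at least $\underline\sigma^2\|P_t\|_{\rm F}^2$ and conditional second moment at most $4L^2H^2\sigma_w^4\|P_t\|_{\rm F}^2$.

Put $\lambda:=\underline\sigma^2/(4L^2H^2\sigma_w^4)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\mathbb E\bigl[e^{\lambda X_t(N)}\bigm|w_0,\dots,w_{t-H-1}\bigr]\le e^{\lambda\underline\sigma^2\|P_t\|_{\rm F}^2/2}\bigl(1-\tfrac12\lambda\underline\sigma^2\|P_t\|_{\rm F}^2\bigr)\le1.$$

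The conditioning also determines $X_{t-H}(N),X_{t-2H}(N),\dots$. Hence $\mathbb E\exp(\lambda\sum X_t(N))\le1$ when the sum runs over the times $H\le t<T$ in one residue class modulo $H$. Apply Markov's inequality and take a union bound over the classes and the net. With probability at least $1-\delta/2$, every $N\in\mathcal N$ satisfies

$$\mu\sum_{t=H}^{T-1}X_t(N)\le\frac{\mu H}\lambda\log\frac{2H|\mathcal N|}\delta\lesssim\frac R\delta.$$

Markov's inequality also gives $Z_1+Z_2\lesssim R/\delta$ with probability at least $1-\delta/2$. Neither event depends on $K^*$, so (14) and (16) complete the proof. □

*Remark 2.* Theorem 5 recovers the bound of Ito and Tsuchiya (2024, Theorem 17). Their noise coordinates are sub-Gaussian with variance proxy $\sigma_w^2/n_{\rm x}$, which gives $\mathbb E\|w_t\|^4\le16\sigma_w^4$, and their comparator class is a subset of $\mathcal K$. Their bound is a sum of nonnegative terms, one of which is at least $n^2G_c^2L^8\sigma_w^4H^2(\log T)^6/(\widetilde\alpha\delta^4)$. This is at least $R/\delta$ because $H\le L\log T$. ♢

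## 6 Conclusion

We derived the $\widetilde O(\sqrt T)$ regret bound under unbounded noise from the deterministic inequality (11) and one application of Markov's inequality. The proof also explains the moment assumption: gradients grow quadratically with the noise, and gradient descent pays for their squares. For strongly convex costs and independent, centered, non-degenerate noise, the same moment suffices for polylogarithmic regret. A natural next question is whether similar pathwise bounds hold for unknown or partially observed systems.
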